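\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ot}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rect}{\operatorname{rect}}

\title{On the curved boundaries that make full use of the response regions
of deep rectifier networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectifier network with $N$ hidden units has at most $2^N$ response regions,
and a polygon with $2^N$ freely placed edges approximates a smooth plane curve
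with an error of order $4^{-N}$. The pieces of a network share their
parameters and cannot be placed freely. We ask for which curves a network can
nevertheless match the polygon, and we show that these are exactly the conics.
If a curved $C^6$ boundary between two classes lies on a conic, the least
classification error of a network with $N$ units and skip connections is
$\Theta(4^{-N})$. For every other such boundary it is $\Omega(N^{1/4}4^{-N})$,
whatever the depth, the connectivity and the size of the weights. The same
dichotomy holds for functions of one variable: $x^2$, $1/(1+x)$ and
$\sqrt{1+x}$ are approximated at the rate predicted by the number of regions,
while $x^3$ and $e^x$ are not. To our knowledge these are the first lower
bounds for such targets that improve on counting regions.
\end{abstract}

\section{Introduction}

A common explanation for the efficiency of deep networks is that they use each
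computation many times. For piecewise linear activations, \citet{PMB} turned
this into a quantity that can be estimated, the number of response regions.
Their motivating example was a curved boundary between two classes, which a
network has to follow with straight pieces. If each piece could be adjusted
separately, the number of pieces would determine the error. They cautioned
that the pieces of a deep model depend on one another, and suggested that the
count is meaningful for a restricted family of structured targets. They did
not identify this family.

The count itself has since been studied in detail
\citep[e.g.,][]{MPCB,Telgarsky,Serra}, and it has become the standard way of
proving that a given smooth function is hard to approximate
\citep{Yarotsky,LiangSrikant,SafranShamir,PetersenVoigtlaender}. For $N$ units
in an arbitrary architecture it gives an error of $\Omega(4^{-N})$. Much larger
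errors occur in the worst case over a smoothness class
\citep[see][]{Yarotsky,Lu,Nagler}, but results of that kind say nothing about
a particular target such as $x^3$.

Two constructions meet the counting bound. \citet{BenTalNemirovski} approximate
a circle by folding the plane repeatedly, and network versions of this were
given by \citet{McCane}, \citet{An} and \citet{Amrami}. \citet{Yarotsky}
approximates a parabola by folding an interval; see \citet{Huybrechs} for
further constructions in this spirit. Other smooth targets are usually handled
by combining several such networks, which costs more units. We know of no
earlier result showing that any extra cost is necessary for $x^3$ or $e^x$.

In this note we determine all smooth plane curves for which the counting bound
has the right order. The two constructions above extend to every conic, and no
network, however it is built, meets the bound on any other smooth curve.

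The intuition is as follows. Each pattern of active and inactive units defines
a line, whether or not any input produces that pattern. If a network meets the
counting bound, a positive fraction of these lines are nearly tangent to the
curve. Switching one unit turns a line about its intersection with another
line, which depends only on the earlier units. This has two consequences. On a
curve other than a conic, the four patterns obtained by switching two units
can rarely all be tangent, so many switches lead out of the set of tangent
patterns. On the other hand, a pattern reached by two such switches, of a
suitable kind, is itself tangent with lower precision. Lowering the precision
therefore multiplies the fraction of tangent patterns by a constant larger
than one. This can be repeated about $\log N$ times, so the fraction must have
been small at the start. The scheme is a density increment argument of the
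kind introduced by \citet{Roth}.

Section~\ref{sec:prelim} fixes the model and collects three lemmas.
Section~\ref{sec:conic} treats conics. Section~\ref{sec:nonconic} treats all
other curves and proves the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:oneinput} specializes it to networks with one input, and
Section~\ref{sec:discussion} discusses its scope. An algebraic computation is
deferred to Appendix~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

We compare networks by their number of hidden units and leave the architecture
free.

\begin{definition}
A \emph{rectifier network with $N$ units} computes a function $g=z_{N+1}$,
where
\[
 z_i=a_i+\sum_{l<i}w_{il}\,|z_l|,\qquad i=1,\dots,N+1,
\]
the $a_i$ are affine functions of the input, and the $w_{il}$ are real numbers.
\end{definition}

Since $\rect(z)=\max\{0,z\}=(z+|z|)/2$, writing $\rect(z_l)$ for $|z_l|$ gives
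the same functions. The definition thus covers every feedforward arrangement of
$N$ rectifiers, in particular every multilayer perceptron with $N$ hidden
units. Units that never change their state on the input domain can be absorbed
into the weights and need not be counted.

\begin{definition}
A \emph{curved boundary} is a curve $\Gamma$ of one of the following two kinds.
\begin{enumerate}
\item A simple closed regular $C^6$ curve. The input domain is $\R^2$, and the
positive class is the inside of $\Gamma$.
\item The graph of a non-affine function in $C^6[0,1]$. The input domain is
$[0,1]\times\R$, and the positive class is the part above $\Gamma$.
\end{enumerate}
The \emph{error} of $g$ is the area of the set of inputs that belong to exactly
one of the positive class and $\{g>0\}$. We write $\eps_N(\Gamma)$ for the
infimum of the error over networks with $N$ units.
\end{definition}

The \emph{pattern} of an input is the word $s\in\{-1,1\}^N$ formed by the signs
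of $z_1,\dots,z_N$, with zero counted as positive. We write $s_{\le i}$ and
$s_{<i}$ for prefixes, $s^i$ for $s$ with the $i$-th letter switched, and
$s^{ij}=(s^i)^j$. For every word $u$ of length $i-1\le N$, define an affine
function recursively by
\[
 Z_u=a_i+\sum_{l<i}w_{il}\,u_l\,Z_{u_{<l}} .
\]
Then $z_i=Z_u$ on the set of inputs whose pattern begins with $u$, and this set
is convex. For words of length $N$ we write $P_s=Z_s$. The linear pieces of $g$
are among these $2^N$ functions. If the coefficient of $y$ in $P_s(x,y)$ is
non-zero, we write its zero set as $y=L_s(x)$ and say that $L_s$ is defined.

The first lemma expresses the dependence between the pieces.

\begin{lemma}\label{lem:flip}
For all $s$ and $i$ we have $P_s-P_{s^i}=\gamma Z_{s_{<i}}$, where the number
$\gamma$ depends on $s$ only through $s_i,\dots,s_N$.
\end{lemma}

\begin{proof}
Put $\Delta_l=Z_{s_{<l}}-Z_{(s^i)_{<l}}$. Then $\Delta_l=0$ for $l\le i$, and
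$\Delta_l=2w_{li}s_iZ_{s_{<i}}+\sum_{i<k<l}w_{lk}s_k\Delta_k$ for $l>i$. The
claim follows by induction up to $l=N+1$.
\end{proof}

By a \emph{conic} we mean an ellipse, a parabola or a hyperbola. The second
lemma recalls Monge's differential equation for these curves. Let
\[
 \Mcal(f)=9(f'')^2f^{(5)}-45f''f'''f^{(4)}+40(f''')^3 .
\]

\begin{lemma}\label{lem:monge}
Let $f$ be $C^6$ with $f''>0$ on a compact interval. The following are
equivalent: (a) the graph of $f$ lies on a conic; (b) $f''=Q^{-3/2}$ for a
polynomial $Q$ of degree at most two that is positive on the interval;
(c) $\Mcal(f)$ vanishes identically.
\end{lemma}

\begin{proof}
Solving the equation of a conic for $y$ shows that (a) holds exactly when $f$
is an affine function plus a non-zero multiple of $x^2$, of $1/(x-b)$, or of
$\sqrt Q$, where $Q$ has degree at most two and non-zero discriminant. Since
$(\sqrt Q)''=-\frac14\operatorname{disc}(Q)\,Q^{-3/2}$, these are the functions
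in (b). The identity $((f'')^{-2/3})'''=-\frac2{27}(f'')^{-11/3}\Mcal(f)$ gives
the equivalence with (c).
\end{proof}

If $f''>0$, the tangent of slope $p$ to the graph of $f$ is $y=px-F(p)$, where
$F$ is the Legendre transform of $f$. As $F'$ is the inverse function of $f'$,
the transform is $C^6$ when $f$ is. The third lemma selects the arc on which we
will work.

\begin{lemma}\label{lem:arc}
After an affine change of coordinates, every curved boundary $\Gamma$ contains
the graph of some $f\in C^6[0,1]$ with $f''>0$. If $\Gamma$ does not lie on a
conic, we can also require that $\Mcal(F)$ has no zero.
\end{lemma}

\begin{proof}
The curvature of $\Gamma$ is non-zero somewhere, which gives the first claim.
Take a component of the set where it is non-zero, and suppose that this
component lies locally on conics. Distinct conics share at most four points, so
it lies on a single conic. The curvature then cannot tend to zero at its ends,
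so the component is all of $\Gamma$.

Hence, if $\Gamma$ does not lie on a conic, we can choose $f$ whose graph does
not. The graphs of $f$ and $F$ are projectively dual, and the dual of a conic
is a conic. By Lemma~\ref{lem:monge}, $\Mcal(F)\ne0$ on some interval. Restrict
to the corresponding arc and rescale $x$. This changes $F$ by an affine
substitution and an affine summand, which preserves the condition.
\end{proof}

Affine changes of coordinates preserve the class of networks and multiply all
errors by a constant.

\section{Conic boundaries}\label{sec:conic}

Every curved boundary has inscribed polygons with $R$ edges and error
$O(R^{-2})$. Taking $R=2^N$ leads to our question.

\begin{problem}\label{prob}
For which curved boundaries is $\eps_N(\Gamma)=O(4^{-N})$?
\end{problem}

No faster rate is possible. This is the usual counting argument, which we state
in a form that will be used again.

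\begin{proposition}\label{prop:count}
Let $\Gamma$ contain the graph of $f\in C^6[0,1]$ with $f''>0$, and let $g$ have
error at most $\eps$, where $\eps$ is small. There is a set $X\subseteq[0,1]$
of measure at least $1/2$ such that, for each $x\in X$, some point of the
segment $\Sigma_x=\{x\}\times[f(x)-3\eps,f(x)+3\eps]$ has a pattern $s=s(x)$
for which $L_s$ is defined and
\[
 x\in E_s:=\{\xi\in[0,1]\colon |f(\xi)-L_s(\xi)|\le3\eps\}.
\]
Each $E_s$ consists of at most two intervals, of length $O(\sqrt\eps)$. In
particular, $\eps_N(\Gamma)=\Omega(4^{-N})$.
\end{proposition}

\begin{proof}
Let $X$ be the set of $x$ for which the misclassified part of $\Sigma_x$ has
length at most $2\eps$. Its measure is at least $1/2$ by Markov's inequality.
The two halves of $\Sigma_x$ lie in different classes, so for $x\in X$ the
segment contains a point with $g>0$ and a point with $g\le0$. It therefore
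contains an open subsegment with a constant pattern $s$, on which $g>0$ and at
one end of which $g=0$. Thus $L_s$ is defined and $x\in E_s$. The shape of
$E_s$ follows from $(f-L_s)''\ge\min f''>0$. Finally,
$1/2\le2^N\cdot O(\sqrt\eps)$.
\end{proof}

The next proposition shows that conics attain this rate. The case of the
ellipse is the construction of \citet{BenTalNemirovski}, and the case
$f(x)=x^2$ is that of \citet{Yarotsky}. The general case is the same folding,
carried out in a suitable parameter.

\begin{proposition}\label{prop:fold}
If the curved boundary $\Gamma$ lies on a conic, then
$\eps_N(\Gamma)=O(4^{-N})$. If moreover $\Gamma$ is the graph of $f$, then some
network $g_0$ with one input and $N$ units has $\|f-g_0\|_\infty=O(4^{-N})$.
\end{proposition}

\begin{proof}
Consider a graph first. Changing the sign of $f$ if necessary, we have
$f''=Q^{-3/2}$. Let $\vartheta(x)$ be the primitive of $1/Q$ whose range is a
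symmetric interval $[-T,T]$. If a function of $x$ is written as
$\varphi=\sqrt Q\,Y(\vartheta)$, then differentiating twice gives
\[
 Y''-\Delta Y=Q^{3/2}\varphi'',\qquad\text{where }
 \Delta=\tfrac14(Q')^2-\tfrac12QQ''\text{ is constant.}
\]
Let $\mathcal Y$ be the space of solutions of $Y''=\Delta Y$ on $\R$. It is
invariant under translations, and it is spanned by the odd solution $S$ with
$S'(0)=1$ and the even solution $S'$. The even function $G(t)=\int_0^tS$
satisfies $G''-\Delta G=1$. Hence $f-\sqrt Q\,G(\vartheta)$ is affine in $x$,
and so is $\sqrt Q\,Y(\vartheta)$ for each $Y\in\mathcal Y$. In particular
$\sqrt Q\,S(\vartheta)$ has only one zero, so $S(t)$ has the sign of $t$ on
$[-T,T]$.

Put $\vartheta_0=\vartheta$ and $\vartheta_i=|\vartheta_{i-1}|-2^{-i}T$, so that
$|\vartheta_i|\le2^{-i}T$. Let $z_i=\sqrt Q\,S(\vartheta_{i-1})$, and let
$\Vcal_i$ be the span of $1,x,|z_1|,\dots,|z_i|$. We claim that
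\[
 \sqrt Q\,Y(\vartheta_i)\in\Vcal_i\quad(Y\in\mathcal Y),\qquad
 f-\sqrt Q\,G(\vartheta_i)\in\Vcal_i .
\]
We have seen this for $i=0$. If it holds for $i-1$, then $\Vcal_i$ contains
$\sqrt Q\,S(|\vartheta_{i-1}|)=|z_i|$ and
$\sqrt Q\,S'(|\vartheta_{i-1}|)=\sqrt Q\,S'(\vartheta_{i-1})$, and translation
invariance gives the first statement. The second follows because
$G(\vartheta_{i-1})=G(\vartheta_i+2^{-i}T)$ and
$G(\,\cdot+2^{-i}T)-G\in\mathcal Y$.

Thus $z_i\in\Vcal_{i-1}$ for all $i$, and $g_0=f-\sqrt Q\,G(\vartheta_N)$ is a
network with $N$ units. Since $G(t)=O(t^2)$, it is within $O(4^{-N})$ of $f$.
For classification we use $g(x,y)=y-g_0(x)$.

A closed conic can be taken to be the unit circle. With polar coordinates
$(r,\vartheta)$ and $T=\pi$, the same induction applies to
$z_i=r\sin\vartheta_{i-1}$ and shows that $g=1-r\cos\vartheta_N$ is a network
with $N$ units. It misclassifies only points with
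$1\le r\le1/\cos(2^{-N}\pi)$.
\end{proof}

\section{Non-conic boundaries}\label{sec:nonconic}

In this section $f$ is as in Lemma~\ref{lem:arc}, with $\Mcal(F)$ nowhere zero,
and $g$ is a network with $N$ units. The positive constants $c,C$ and all
implied constants depend only on the curve, and $N$ is large in terms of them.
The proof of the main result rests on five propositions.

For a word $u$, let $I_u$ be the set of $x\in(0,1)$ such that the pattern of
$(x,f(x))$ begins with $u$. The \emph{cells of level $i$} are the components of
the interiors of the sets $I_u$ with $u$ of length $i$. A non-zero affine
function has at most two zeros on the graph of $f$, and there are $2^i-1$ words
of length less than $i$. So there are at most $2^{i+1}$ cells of level $i$, and
they cover all but finitely many points.

Let $m_0=\lfloor N/2\rfloor$. A point $x$ is \emph{regular} if, for every
$0\le i\le m_0$, it lies in a cell of level $i$ and length at most $N^32^{-i}$,
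at distance at least $N^{-3}2^{-i}$ from the ends of that cell.

\begin{definition}
For $m\le m_0$ put $\theta_m=2^{-0.9m}$. The set $A_m$ consists of the words
$s\in\{-1,1\}^N$ for which $L_s$ is defined and some regular point
$x\in I_{s_{\le m}}$, called a \emph{witness}, satisfies
\[
 |L_s(x)-f(x)|\le\theta_m^2,\qquad |L_s'-f'(x)|\le\theta_m .
\]
Its density is $\rho_m=2^{-N}|A_m|$.
\end{definition}

A word in $A_m$ need not be the pattern of any input, and $A_m$ grows as $m$
decreases. We first show that an accurate network has many such words.

\begin{proposition}\label{prop:start}
If $g$ has error at most $\eps=\lambda^24^{-N}$ with $\lambda\le N$, then
$\rho_{m_0}\ge c/\lambda$.
\end{proposition}

\begin{proof}
We remove three small sets from the set $X$ of Proposition~\ref{prop:count}.

First remove the $x$ for which some non-zero $Z_u$, with $u$ of length less
than $m_0$, has a zero on $\Sigma_x$. They have measure
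$O(2^{m_0}\sqrt\eps)=o(1)$. For the remaining $x$ the first $m_0$ signs are
constant on $\Sigma_x$, so $x\in I_{s(x)_{\le m_0}}$. The remaining points in a
cell of level $i\le m_0$ are therefore covered by $2^{N-i}$ of the sets $E_s$,
and have measure $O(N2^{-i})$.

Next remove the points that are not regular. At most $2^iN^{-3}$ cells of level
$i$ are too long, and by the previous paragraph the long cells of all levels
account for measure $O(1/N)$. The points too close to an end of a cell have
measure $O(N^{-2})$.

Last remove all components of the sets $E_s$ that are shorter than $2^{-N}/N$.
They have measure at most $2/N$.

A set of measure at least $1/4$ is left. For $x$ in this set and $s=s(x)$, the
mean value theorem on the component of $E_s$ containing $x$ gives
$|L_s'-f'(x)|\le6\eps N2^N+O(\sqrt\eps)=O(N^32^{-N})$. Hence $s\in A_{m_0}$. It
follows that $1/4\le|A_{m_0}|\cdot O(\sqrt\eps)$.
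\end{proof}

For the next four propositions we fix $m$ with $(\log_2N)^2\le m\le m_0$ and put
\[
 n=\lfloor0.3m\rfloor,\quad K=\lfloor\sqrt m\rfloor,\quad
 W=\{n+1,\dots,n+K\},\quad \delta=N^32^{-n},\quad \eta=N^{-3}2^{-n-K}.
\]
Since $N\le2^{K+1}$, we have, uniformly in $m$,
\begin{equation}\label{eq:scales}
 \delta/\eta=2^{O(K)},\qquad 2^{O(K)}\delta=o(1),\qquad
 \theta_m\le\delta^3=o(\eta).
\end{equation}
For each $s\in A_m$ choose a witness $x_s$, and let $J_s$ be its cell of level
$n$. This cell has length at most $\delta$. The first $n+K$ signs are constant
along the curve at horizontal distance less than $\eta$ from any regular point.
Taylor's formula gives, for $s\in A_m$ and $x\in[0,1]$,
\begin{equation}\label{eq:taylor}
 c(x-x_s)^2-C\theta_m^2\le f(x)-L_s(x)\le C(x-x_s)^2+C\theta_m^2 .
\end{equation}

A \emph{step} is a pair $(s,i)$ with $i\in W$, thought of as leading from $s$
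to $s^i$. A step with $s\in A_m$ is \emph{good} if $I_{(s^i)_{\le i}}$ contains
a regular point of $J_s$, and \emph{bad} otherwise. Let $\chi(u)\in\{-1,1\}$ be
the sign of the coefficient of $y$ in $Z_u$, again with zero counted as
positive. A step is \emph{descending} if $s_i=\chi(s_{<i})$. When the line
$Z_{s_{<i}}=0$ is not vertical, this means that the step leads from its upper
side to its lower side.

The following proposition locates the point about which a step turns $L_s$.

\begin{proposition}\label{prop:pivot}
Let $(s,i)$ be a good descending step. Then $Z_{s_{<i}}$ vanishes at exactly
one point $(\xi,L_s(\xi))$ of the graph of $L_s$, and $P_{s^i}$ vanishes there
too. For every regular $x'\in I_{(s^i)_{\le i}}$, the number $\xi$ lies between
$x_s$ and $x'$, and $|\xi-x'|\ge\eta/2$. In particular $\xi\in J_s$ and
$L_s(\xi)=f(\xi)+O(\delta^2)$.
\end{proposition}

\begin{proof}
The function $s_iZ_{s_{<i}}$ is non-zero, since both signs of $z_i$ occur after
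the prefix $s_{<i}$. It is a positive multiple of $\kappa y-\ell(x)$, with
$\kappa\in\{0,1\}$ and $\ell$ affine. The function $\varphi=\kappa f-\ell$ is
non-negative within distance $\eta$ of $x_s$ and non-positive within distance
$\eta$ of $x'$. We show that the affine function $\psi=\kappa L_s-\ell$ is
positive at $x_s$ and negative within distance $\eta/2$ of $x'$.

For $\kappa=0$ this is clear, as $\psi=\varphi$. For $\kappa=1$ we have
$\varphi''\ge c$, so $\varphi\le-c\eta^2$ within distance $\eta/2$ of $x'$.
Suppose that $x'<x_s$, the other case being symmetric. At $x_s-\eta$ the
function $\varphi$ is non-negative, and by convexity so is $\varphi'$. Hence
$\varphi(x_s)\ge c\eta^2$. By \eqref{eq:taylor}, $\psi\le\varphi+C\theta_m^2$
on $[0,1]$ and $\psi(x_s)\ge\varphi(x_s)-C\theta_m^2$. Since
$\theta_m=o(\eta)$, the signs of $\psi$ are as claimed.

Let $\xi$ be the zero of $\psi$. The statement about $P_{s^i}$ is
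Lemma~\ref{lem:flip}. As the step is good we can take $x'\in J_s$, and then the
last statement follows from \eqref{eq:taylor}.
\end{proof}

Two such points determine a line, which must then be close to a tangent.

\begin{proposition}\label{prop:two}
Let $i<j$. If $(s^i,i)$ and $(s^j,j)$ are good descending steps and
$J_{s^i}=J_{s^j}$, then $s\in A_n$.
\end{proposition}

\begin{proof}
Call the common cell $J$, and let $\xi_i,\xi_j\in J$ be given by
Proposition~\ref{prop:pivot}. Choose a regular point $x'\in I_{s_{\le j}}$.
Both $x'$ and $x_{s^j}$ are regular points of $I_{s_{\le i}}$. So both lie on
the side of $\xi_i$ opposite to $x_{s^i}$, at distance at least $\eta/2$ from
$\xi_i$. Since $\xi_j$ lies between them, $|\xi_i-\xi_j|\ge\eta/2$.

The function $P_s$ is non-zero. Otherwise $P_{s^i}$ would be a multiple of
$Z_{s_{<i}}$, which would then vanish on the whole graph of $L_{s^i}$. As $P_s$
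vanishes at two points with different abscissas, $L_s$ is defined, and it is
within $O(\delta^2)$ of $f$ at $\xi_i$ and $\xi_j$. The same is true of the
tangent at the regular point $x=x_{s^i}\in J\subseteq I_{s_{\le n}}$. Comparing
these two affine functions gives
\[
 |L_s'-f'(x)|=O(\delta^2/\eta)\le2^{-n+O(K)}\le\theta_n,\qquad
 |L_s(x)-f(x)|=O(\delta^3/\eta)\le2^{-2n+O(K)}\le\theta_n^2.\qedhere
\]
\end{proof}

We say that $s$ spans a \emph{good square} in the directions $i\ne j\in W$ if
$s,s^j,s^{ij},s^i$ all lie in $A_m$ and the eight steps between them are good.
The next proposition says that good squares are rare. It is the only place
where we use that the curve is not a conic. An example shows the mechanism.

\begin{example}
The tangents to $y=x^2$ at $x$ and $x'$ meet at the abscissa $(x+x')/2$. If a
unit changes state along the vertical line $x=b$, and switching it takes one
tangent to another, then it reflects the point of tangency about $b$. Going
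round a square composes four reflections, about points $b_+,b,b_-,b$. We return
to the initial tangent exactly when $b_++b_-=2b$. This condition does not
involve the initial tangent, so a single choice of weights closes the squares
for all states of the later units at once. On a curve that differs from its
osculating conic at the fifth order, the condition acquires a small extra term,
and this term does depend on the initial tangent.
\end{example}

\begin{proposition}\label{prop:square}
There is an absolute constant $d$ with the following property. Fix $i<j$ in
$W$, a word $u$ of length $j$, and a cell $J$ of level $n$. The words $s$ that
begin with $u$, span a good square in the directions $i,j$, and have $J_s=J$
have fewer than $d$ distinct prefixes of length $n+K$.
\end{proposition}

\begin{proof}
We write $\Ot(\delta^k)$ for a quantity of norm at most $2^{O(K)}\delta^k$. A
number or a vector is \emph{moderate} if its norm lies between $2^{-O(K)}$ and
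$2^{O(K)}$. By \eqref{eq:scales}, $\Ot(\delta)$ is negligible compared with any
moderate quantity.

\textit{The witnesses are close together.} One of the two steps along a side of
a good square is descending. By Proposition~\ref{prop:pivot}, the lines of its
two ends pass through a common point $(\xi,f(\xi)+O(\delta^2))$. By
\eqref{eq:taylor}, both witnesses are within $O(\delta)$ of $\xi$. So all
witnesses of all the squares under consideration are within $O(\delta)$ of a
fixed point $x_0\in J$.

\textit{Coordinates on the space of lines.} Move the origin to $(x_0,f(x_0))$,
shear vertically, and rescale $x$ by a bounded factor, so that
$f(x)=x^2/4+O(x^3)$. Then
\[
 F(p)=p^2+f_3p^3+f_4p^4+f_5p^5+O(p^6),
\]
and $\beta=f_5-3f_3f_4+2f_3^3=\Mcal(F)(0)/4320$ satisfies $c\le|\beta|\le C$.
Multiplying out gives
\begin{equation}\label{eq:osc}
 \bigl(1-f_3p-(f_4-f_3^2)F(p)\bigr)F(p)=p^2+\beta p^5+O(p^6).
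\end{equation}
We represent the affine function $\pi_0y-\pi_1x+\pi_2$ by the vector
\[
 V=(V_0,V_1,V_2)=\bigl(\pi_0-f_3\pi_1-(f_4-f_3^2)\pi_2,\;
 \pi_1/\delta,\;\pi_2/\delta^2\bigr).
\]
Let $q(V)=V_1^2-V_0V_2$, let $\ip\cdot\cdot$ be the symmetric bilinear form
with $\ip VV=q(V)$, and put
\[
 h(V)=V_1^5/V_0^3,\qquad v(t)=(1,t,t^2).
\]
The line of a corner of one of our squares has a slope $p=O(\delta)$. It is
parallel to the tangent at a point within $O(\theta_m)$ of the witness, and
differs from that tangent by $O(\theta_m^2)=O(\delta^6)$. So
$(\pi_0,\pi_1,\pi_2)$ is a non-zero multiple of $(1,p,F(p)+O(\delta^6))$, and
\eqref{eq:osc} shows that the vector of the corner satisfies
\begin{equation}\label{eq:corner}
 q(V)=-\beta\delta^3h(V)+O(\delta^4V_0^2),\qquad V/V_0=v(t)+O(\delta^3),
\end{equation}
where $t=V_1/V_0=p/\delta+O(\delta)$ is bounded. We call $t$ the parameter of
the corner. If two corners have different prefixes of length $n+K$, their
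witnesses are at least $\eta$ apart, so the difference of their parameters is
moderate.

\textit{The directions of the sides.} Let $B,D,D'$ represent $Z_{u_{<i}}$,
$Z_{u_{<j}}$ and $Z_{(u^i)_{<j}}$. They are the same for all our squares. Scale
$B$ to Euclidean norm one. For bounded $r$, the value of the corresponding
affine function at the point of the curve with $x=2\delta r$ is
$\delta^2(\phi(r)+O(\delta))$, where $\phi(r)=B_0r^2-2B_1r+B_2$. Since $(s,i)$
is good, there are two subintervals of $[-C,C]$ of length $c\eta/\delta$ such
that $\phi\ge-C\delta$ on one and $\phi\le C\delta$ on the other. On each of
them $\max|\phi|\ge c(\eta/\delta)^2$, which is much larger than $\delta$.
Hence $\phi(r)\phi(r')\le-c(\eta/\delta)^4$ for some $r,r'\in[-C,C]$. The
identity
\[
 q(B)(r-r')^2=\bigl(B_0rr'-B_1(r+r')+B_2\bigr)^2-\phi(r)\phi(r')
\]
shows that $q(B)$ is positive and moderate. The same holds for $D$. We now
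rescale so that $q(B)=q(D)=2$, and we scale $D'$ by the same total factor as
$D$. The vectors $B$ and $D$ are moderate. Let $R_BV=V-\ip BV B$ be the
reflection in $B$ with respect to $q$, and define $R_D$ in the same way.

\textit{Each side is almost a reflection.} Let $V,V'$ be the vectors of
adjacent corners, with parameters $t,t'$, and suppose that $V-V'=\mu B$,
$V_0=1$ and $V'_0=\sigma$. The first two coordinates give
\begin{equation}\label{eq:apart}
 |V-V'|\ge c\,|t-t'|\,(1+|\sigma|),
\end{equation}
so $\mu^2\ge2^{-O(K)}(1+\sigma^2)$. On the other hand, \eqref{eq:corner} gives
\[
 2\mu^2=q(V-V')=\sigma(t-t')^2+O\bigl(\delta^3(1+\sigma^2)\bigr).
\]
Therefore $1+\sigma^2\le2^{O(K)}|\sigma|$, and both $\sigma$ and $\mu$ are
moderate. Next,
\begin{equation}\label{eq:side}
 2\ip BV-2\mu=\ip B{V+V'}=\frac{q(V)-q(V')}{\mu},
\end{equation}
and the right side is $\Ot(\delta^3)$. Thus $\mu=\ip BV+\Ot(\delta^3)$ and
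$V'=R_BV+\Ot(\delta^3)$. By homogeneity these conclusions hold whenever $V_0$
is moderate. They also hold with $D$ in place of $B$.

\textit{Closing the square.} Let $V^1,V^2,V^3,V^4$ represent
$P_s,P_{s^j},P_{s^{ij}},P_{s^i}$, scaled by a common factor so that $V^1_0=1$.
By Lemma~\ref{lem:flip},
\[
 V^1-V^4=\mu B,\quad V^2-V^3=\mu'B,\quad V^1-V^2=\nu D,\quad V^4-V^3=\nu D'.
\]
The same $\nu$ appears twice because $s$ and $s^i$ agree from position $j$ on.
Let $t$ be the parameter of $s$, and $v=v(t)$. We apply the previous paragraph
to the sides $V^1V^4$, $V^1V^2$ and $V^2V^3$ in turn. It shows that
$\mu,\mu',\nu$ and all $V^k_0$ are moderate and that, up to $\Ot(\delta^3)$,
\[
 (V^1,V^2,V^3,V^4)=(v,\,R_Dv,\,R_BR_Dv,\,R_Bv),\qquad
 (\mu,\mu',\nu)=(\ip Bv,\,\ip B{R_Dv},\,\ip Dv).
\]
By \eqref{eq:apart}, $V^4-V^2$ is moderate. Hence so is $R_Bv-R_Dv$, and
therefore so are $B+D$ and $B-D$. Now use
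$\nu(D+D')=(V^1+V^4)-(V^2+V^3)$, then \eqref{eq:side}, and then
\eqref{eq:corner}:
\[
 \ip B{D+D'}
 =\frac1\nu\left(\frac{q(V^1)-q(V^4)}{\mu}-\frac{q(V^2)-q(V^3)}{\mu'}\right)
 =-\beta\delta^3\,\Phi_{B,D}(t)+\Ot(\delta^4),
\]
where
\begin{equation}\label{eq:Phi}
 \Phi_{B,D}(t)=\frac1{\ip Dv}\left(\frac{h(v)-h(R_Bv)}{\ip Bv}
 -\frac{h(R_Dv)-h(R_BR_Dv)}{\ip B{R_Dv}}\right).
\end{equation}
The number $\ip B{D+D'}$ does not depend on $s$. If there were $d$ distinct
prefixes, we would obtain $d$ bounded parameters with moderate differences, at
which all denominators in \eqref{eq:Phi} are moderate and the values of
$\Phi_{B,D}$ agree up to $\Ot(\delta)$. With $d$ as in Lemma~\ref{lem:Phi} of
the appendix and $\zeta=2^{-O(K)}$, two of these values differ by at least
$2^{-O(K)}$. This contradicts \eqref{eq:scales}.
\end{proof}

Together, the last two propositions show that lowering the precision raises the
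density.

\begin{proposition}\label{prop:increment}
We have $\rho_m\le\frac67\rho_n+O(m^{-1/4})$.
\end{proposition}

\begin{proof}
Probabilities refer to a uniformly random step $(s,i)$, of which there are
$K2^N$. There are at most $2^{N+1}$ pairs $(s',J)$ consisting of a word $s'$
and a cell $J\subseteq I_{s'_{\le n}}$ of level $n$.

A bad step $(s,i)$ is determined by the pair $(s^i,J_s)$. Indeed, $i$ is the
length of the shortest prefix $u$ of $s^i$ for which $I_u$ contains no regular
point of $J_s$. So bad steps have probability at most $2/K$. By
Proposition~\ref{prop:two}, a good descending step with $s^i\notin A_n$ is also
determined by $(s^i,J_s)$, and such steps have probability at most $2/K$ too.

Call $(s,i)$ an \emph{exit} if $s\in A_m$ and $s^i\notin A_m$. Let $e_+$ be the
probability of a descending exit, and $e_-$ that of any other exit. A
descending exit either ends in $A_n\setminus A_m$ or is of one of the two kinds
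just counted. Hence
\[
 e_+\le\rho_n-\rho_m+4/K .
\]
The functions $s\mapsto s_i\chi(s_{<i})$, $i\in W$, are orthonormal, and the
$i$-th one changes sign when $s_i$ is switched. So the steps that stay inside
$A_m$ cancel in pairs in the following expectation, and the Cauchy--Schwarz
inequality gives
\[
 |e_+-e_-|=\Bigl|\mathbb E_s\Bigl[\mathbf 1_{A_m}(s)\cdot
 \frac1K\sum_{i\in W}s_i\chi(s_{<i})\Bigr]\Bigr|\le K^{-1/2}.
\]

Now choose $s$ and distinct $i,j\in W$ uniformly at random. Each step along a
side of the resulting square is uniformly distributed. If $s\in A_m$, then one
of the three steps of the path $s,s^j,s^{ij},s^i$ is an exit, or one of the
eight steps of the square is bad, or the square is good. Given $i$ and $j$ with
maximum $k$, Proposition~\ref{prop:square} bounds the probability of a good
square by
\[
 2^{n+1}\cdot2^{k-n}\cdot d\cdot2^{-n-K}=2d\cdot2^{k-n-K},
\]
where the first two factors count the choices of $J$ and $u$. Each value of $k$
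has probability at most $2/K$, so good squares have probability at most $8d/K$.
Altogether,
\[
 \rho_m\le3(e_++e_-)+O(1/K)\le6(\rho_n-\rho_m)+O(K^{-1/2}).\qedhere
\]
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a curved boundary. If $\Gamma$ lies on a conic, then
$\eps_N(\Gamma)=\Theta(4^{-N})$. Otherwise
\[
 \eps_N(\Gamma)=\Omega\bigl(N^{1/4}\,4^{-N}\bigr).
\]
\end{theorem}

\begin{proof}
The first statement is Propositions~\ref{prop:count} and~\ref{prop:fold}. For
the second, use the coordinates of Lemma~\ref{lem:arc} and take any network
with $N$ units. Put $m_{r+1}=\lfloor0.3m_r\rfloor$, and let $R$ be the first
index with $m_R<(\log_2N)^2$. Then $m_r\ge(10/3)^{R-1-r}$ for $r<R$. Applying
Proposition~\ref{prop:increment} $R$ times and using $\rho_{m_R}\le1$, we get
\[
 \rho_{m_0}\le(6/7)^R+C\sum_{r<R}(6/7)^r(10/3)^{-(R-1-r)/4}
 =O\bigl((6/7)^R\bigr),
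\]
because $(7/6)^4<10/3$. Also $m_R\ge0.3^Rm_0-2$, so
$(10/3)^R\ge cN/(\log N)^2$. Since $(7/6)^8>3.43>10/3$, it follows that
$\rho_{m_0}=o(N^{-1/8})$, uniformly over all networks. By
Proposition~\ref{prop:start} with $\lambda=N^{1/8}$, no network has error at
most $N^{1/4}4^{-N}$ once $N$ is large.
\end{proof}

\section{Networks with one input}\label{sec:oneinput}

Theorem~\ref{thm:main} allows the units to depend on both coordinates.
Restricting them to one coordinate gives a statement about the approximation of
functions.

\begin{theorem}\label{thm:functions}
Let $f\in C^6[0,1]$ be non-affine and let $1\le p\le\infty$. The distance in
$L^p[0,1]$ from $f$ to the networks with $N$ units is $\Theta(4^{-N})$ if, up
to a constant factor and an affine summand, $f$ is one of
\[
 x^2,\qquad \frac1{x-b},\qquad \sqrt{q_2x^2+q_1x+q_0}.
\]
For every other $f$ the distance is $\Omega(N^{1/4}4^{-N})$.
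\end{theorem}

\begin{proof}
By the proof of Lemma~\ref{lem:monge}, the listed functions are those whose
graphs lie on conics. The upper bound is Proposition~\ref{prop:fold}. If $g_0$
has $N$ units, then so has $y-g_0(x)$, and its error for the graph of $f$ is
$\|f-g_0\|_1\le\|f-g_0\|_p$. The lower bounds follow from
Theorem~\ref{thm:main}.
\end{proof}

For example, accuracy $\eps$ takes $\frac12\log_2(1/\eps)+O(1)$ units for
$x^2$, $1/(1+x)$ and $\sqrt{1+x}$. For $x^3$, $e^x$ and $\sin x$ it takes at
least
\[
 \tfrac12\log_2(1/\eps)+\tfrac18\log_2\log_2(1/\eps)-O(1).
\]
The latter bound also applies to $x^2+1/(1+x)$, so the functions that meet the
counting bound do not form a vector space.

\section{Discussion and conclusions}\label{sec:discussion}

For smooth plane curves, the number of response regions predicts the error up
to a constant factor exactly when the curve is a conic. Among closed curves
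this leaves only the ellipses. On any other boundary, a freely placed polygon
with $O(2^N/N^{1/8})$ edges does as well as the best network with $N$ units.
The dependence between regions that \citet{PMB} pointed out therefore has a
cost on every smooth curve outside one five-parameter family.

The loss that we prove is polynomial in $N$, which is small beside the
exponential gain from depth. We have not determined the true order of
$4^N\eps_N(\Gamma)$ for any non-conic curve, and we do not claim that the
exponent $1/4$ is optimal.

Some smoothness is needed for the classification. The $C^1$ function
$\rect(x-\frac12)^2$ is not a conic, yet it needs only one unit more than
$x^2$. We do not know the least smoothness that suffices. The dimension matters
as well. In $\R^3$, two planar foldings with $N/2$ units each approximate a
ball with error $O(2^{-N})$, which is the order of a polyhedron with $2^N$
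faces. They do the same for the solid torus $(\sqrt{x^2+y^2}-2)^2+z^2\le1$, so
a classification of surfaces would have to go beyond quadrics.

Finally, our benchmark $2^N$ is the number of regions available over all
architectures with $N$ units. One can ask the same question for prescribed
layer widths, with the maximal number of regions of that architecture as the
benchmark. The patterns that occur may then form an exponentially small
fraction of all words, and our density argument does not apply as it stands.

\appendix

\section{Divided differences}\label{sec:appendix}

Here we show that the function \eqref{eq:Phi} is far from constant. We keep the
notation $q$, $h$, $v$, $R_B$ from the proof of Proposition~\ref{prop:square}.
With
\[
 \partial_BH(V)=\frac{H(V)-H(R_BV)}{\ip BV}
\]
we have $\Phi_{B,D}(t)=(\partial_D\partial_Bh)(v(t))$. These are the divided
difference operators of \citet{BGG} and \citet{Demazure}, although we need none
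of their theory. By the \emph{denominators at $t$} we mean the three numbers
$\ip Bv$, $\ip Dv$, $\ip B{R_Dv}$ and the zeroth coordinates of $R_Bv$, $R_Dv$,
$R_BR_Dv$, where $v=v(t)$.

\begin{lemma}\label{lem:Phi}
There are absolute constants $d$ and $M$ such that the following holds for all
small $\zeta>0$. Let $q(B)=q(D)=2$, and let $B,D,t_1,\dots,t_d$ have norm at
most $1/\zeta$. Suppose that $B\pm D$, the differences $t_k-t_l$ for $k\ne l$,
and the denominators at each $t_k$ have norm at least $\zeta$. Then
\[
 \max_{k,l}|\Phi_{B,D}(t_k)-\Phi_{B,D}(t_l)|\ge\zeta^M .
\]
\end{lemma}

\begin{proof}
We first show that $\Phi_{B,D}$ is not constant when $B\ne\pm D$. A vector $U$
with $q(U)=2$ is of one of two types:
\begin{align*}
 \text{I:}\quad&U\propto(0,1,2b),&&\ip U{v(t)}\propto t-b,
   &&R_Uv(t)=v(2b-t),\\
 \text{II:}\quad&U\propto(1,b,b^2-\alpha),&&\ip U{v(t)}\propto(t-b)^2-\alpha,
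   &&R_Uv(t)=\tfrac{(t-b)^2}{\alpha}\,v\bigl(b+\tfrac{\alpha}{t-b}\bigr),
\end{align*}
where $\alpha>0$. A translation of $t$ is induced by a linear map that
preserves $q$ and $V_0$. So we may assume that $B$ has $b=0$, if we let
$h(v(t))$ be an arbitrary monic quintic $h(t)$. The function $h$ is homogeneous
of degree two, and $\partial_Bh$ of degree one. Up to a non-zero factor,
$(\partial_Bh)(v(t))$ equals
\[
 H(t)=\frac{h(t)-h(-t)}{2t}\qquad\text{or}\qquad
 H(t)=\frac{h(t)-\alpha^{-2}t^4h(\alpha/t)}{t^2-\alpha},
\]
according to the type of $B$. The first is an even monic quartic. In the second
the numerator vanishes at $\pm\sqrt\alpha$, so $H$ is a Laurent polynomial
$t^3+\dots+\alpha^2t^{-1}$. Let $D$ have parameters $b$ and, for type II,
$\alpha'$. Then $\Phi_{B,D}$ is a non-zero multiple of
$(H-H^*)/\ip D{v(t)}$, where $H^*$ is given below. We let $t\to\infty$.

If $D$ is of type I, then $H^*(t)=H(2b-t)$. For $B$ of type I we have $b\ne0$
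and $H-H^*=8bt^3+O(t^2)$. For $B$ of type II we have $H-H^*=2t^3+O(t^2)$.

If $D$ is of type II, then
$H^*(t)=\frac{(t-b)^2}{\alpha'}H\bigl(b+\frac{\alpha'}{t-b}\bigr)$. This is
$O(t^2)$ unless $H$ has a pole at $b$, that is, unless $B$ is of type II and
$b=0$. In that case $H-H^*=(1-(\alpha/\alpha')^2)t^3+O(t^2)$, and the leading
coefficient is non-zero because $\alpha$ and $\alpha'$ are positive and
distinct.

In all cases $|H-H^*|$ grows at least like $t^3$, while $\ip D{v(t)}=O(t^2)$.
So $\Phi_{B,D}$ is unbounded, and in particular not constant.

As a rational function of $t$, $\Phi_{B,D}$ has degree less than an absolute
constant $d$, so it cannot take one value at $d$ distinct points. For fixed
$\zeta$, the tuples $(B,D,t_1,\dots,t_d)$ allowed in the lemma form a compact
set, non-empty if $\zeta$ is small, on which the maximum in question is
continuous and positive. Its minimum $\omega(\zeta)$ is therefore positive. By
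the Tarski--Seidenberg theorem, $\omega$ is a semialgebraic function. A
semialgebraic function on a half-line $(a,\infty)$ is eventually bounded by a
power of its argument \citep[Proposition~2.6.1]{BCR}. Applying this to
$x\mapsto1/\omega(1/x)$ gives $\omega(\zeta)\ge\zeta^M$ for small $\zeta$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Amrami and Goldberg(2021)]{Amrami}
A.~Amrami and Y.~Goldberg. A simple geometric proof for the benefit of depth in
ReLU networks. arXiv:2101.07126, 2021.

\bibitem[An et~al.(2017)]{An}
S.~An, M.~Bennamoun, and F.~Boussaid. On the compressive power of deep
rectifier networks for high resolution representation of class boundaries.
arXiv:1708.07244, 2017.

\bibitem[Ben-Tal and Nemirovski(2001)]{BenTalNemirovski}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order
cone. \emph{Mathematics of Operations Research}, 26, 2001.

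\bibitem[Bernstein et~al.(1973)]{BGG}
I.~N. Bernstein, I.~M. Gelfand, and S.~I. Gelfand. Schubert cells and
cohomology of the spaces $G/P$. \emph{Russian Mathematical Surveys}, 28, 1973.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer,
1998.

\bibitem[Demazure(1973)]{Demazure}
M.~Demazure. Invariants sym\'etriques entiers des groupes de Weyl et torsion.
\emph{Inventiones Mathematicae}, 21, 1973.

\bibitem[Huybrechs(2025)]{Huybrechs}
D.~Huybrechs. On the algorithmic construction of deep ReLU networks.
arXiv:2506.19104, 2025.

\bibitem[Liang and Srikant(2017)]{LiangSrikant}
S.~Liang and R.~Srikant. Why deep neural networks for function approximation?
In \emph{ICLR}, 2017.

\bibitem[Lu et~al.(2020)]{Lu}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth
functions. arXiv:2001.03040, 2020.

\bibitem[McCane and Szymanski(2017)]{McCane}
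B.~McCane and L.~Szymanski. Deep radial kernel networks: approximating radially
symmetric functions with deep networks. arXiv:1703.03470, 2017.

\bibitem[Mont\'ufar et~al.(2014)]{MPCB}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear
regions of deep neural networks. In \emph{NIPS}, 2014.

\bibitem[Nagler(2026)]{Nagler}
T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem[Pascanu et~al.(2013)]{PMB}
R.~Pascanu, G.~Mont\'ufar, and Y.~Bengio. On the number of response regions of
deep feedforward networks with piecewise linear activations. arXiv:1312.6098,
2013.

\bibitem[Petersen and Voigtlaender(2018)]{PetersenVoigtlaender}
P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth
functions using deep ReLU neural networks. \emph{Neural Networks}, 108, 2018.

\bibitem[Roth(1953)]{Roth}
K.~F. Roth. On certain sets of integers. \emph{Journal of the London
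Mathematical Society}, 28, 1953.

\bibitem[Safran and Shamir(2017)]{SafranShamir}
I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural
functions with neural networks. In \emph{ICML}, 2017.

\bibitem[Serra et~al.(2018)]{Serra}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear
regions of deep neural networks. In \emph{ICML}, 2018.

\bibitem[Telgarsky(2015)]{Telgarsky}
M.~Telgarsky. Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Yarotsky(2017)]{Yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94, 2017.

\end{thebibliography}
}

\end{document}
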